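\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theor}{Theorem}[section]
\newtheorem{Prop}[Theor]{Proposition}
\newtheorem{Lem}[Theor]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theor]{Remark}

\newcommand{\Hd}{\dot H_\diamond}
\newcommand{\HH}{\mathbb H}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathcal E}
\newcommand{\XX}{\mathcal X}
\newcommand{\NN}{\mathcal N}
\newcommand{\CC}{\mathscr C}
\newcommand{\WW}{\mathscr W}
\newcommand{\PP}{P_{\theta_0}^{\mathbb N}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\title{Data assimilation with the $2D$ Navier--Stokes equations:\\
A short proof of the Bernstein--von Mises theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

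\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the functional Bernstein--von Mises theorem of Konen and Nickl for the periodic two-dimensional Navier--Stokes equations with a Gaussian prior on the initial condition. The posterior density is compared directly with that of a Gaussian product measure, whose limit can be read off coordinate by coordinate. No tests, chaining, posterior Laplace transforms or Fredholm theory are used. Beyond the classical theory of strong solutions, the PDE estimates come from one product inequality and one energy inequality. The proof covers prior regularity $\alpha>6$, where $\alpha>12$ was known, and it gives the limit theorem for the initial condition in every Sobolev space that carries the limit law.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{The Bayesian model for the periodic Navier--Stokes system}

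In data assimilation one tracks a system whose law of evolution is known but whose initial state is not. The Bayesian method draws the initial state from a Gaussian random field and conditions on noisy measurements of the trajectory \citep{S10}. For nonlinear dynamics the resulting posterior is not Gaussian. \citet{KN25} showed that for two-dimensional incompressible flow it becomes Gaussian as the sample size grows. The purpose of this article is to give an elementary proof of their theorem.

Let $\Omega=\R^2/\mathbb Z^2$, let $\Hd$ be the space of divergence-free, mean-zero fields in $L^2(\Omega)^2$, and let $P$ be the orthogonal projection onto $\Hd$. Put $A=-P\Delta$ and $B[u,v]=P[(u\cdot\nabla)v]$. For a known viscosity $\nu>0$ and a known time-independent force $f$, the velocity field $u=u_\theta$ solves
\begin{equation}\label{NS}
u'+\nu Au+B[u,u]=f,\qquad u(0)=\theta .
\end{equation}
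The data $Z^{(N)}=(Y_i,X_i)_{i=1}^N$ are
\begin{equation}\label{model}
Y_i=u_\theta(X_i)+\varepsilon_i,\qquad i=1,\dots,N,
\end{equation}
where the $X_i$ are uniform on $\XX=[0,T]\times\Omega$, the $\varepsilon_i$ are standard normal in $\R^2$, and all these variables are independent. We write $\PP$ for the law of the data when $\theta=\theta_0$.

The space $\Hd$ has a real orthonormal basis $(e_j)_{j\ge1}$ of trigonometric fields with $Ae_j=\lambda_je_j$ and $1\le\lambda_j\simeq j$. The prior $\Pi=\NN(0,\rho^2A^{-\alpha})$ is the law of
\begin{equation}\label{prior}
\rho\sum_{j\ge1}g_j\lambda_j^{-\alpha/2}e_j,\qquad \rho=N^{-1/(2\alpha+2)} .
\end{equation}
Here and below the $g_j$ are independent $N(0,1)$ variables, independent of the data. The posterior and its mean are
\begin{equation}\label{post}
d\Pi(\theta|Z^{(N)})\propto\exp\Big\{-\frac12\sum_{i=1}^N|Y_i-u_\theta(X_i)|^2\Big\}\,d\Pi(\theta),
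\qquad \tilde\theta_N=\int\theta\,d\Pi(\theta|Z^{(N)}).
\end{equation}

\subsection{Main contributions}

Consistency of this posterior was established by \citet{NT24}. Its fluctuations are governed by the linearised flow. Let $\I h$ denote the weak solution $U$ of
\begin{equation}\label{lin}
U'+\nu AU+B[u_{\theta_0},U]+B[U,u_{\theta_0}]=0,\qquad U(0)=h,
\end{equation}
and let $\I^*$ be the adjoint of $\I:\Hd\to L^2([0,T],\Hd)$. Let $\NN_{\theta_0}$ be the centred Gaussian law whose covariance is the inverse of the information operator $T^{-1}\I^*\I$. For fixed $0<t_{\min}<t_{\max}<\infty$, equip
\[
\CC=C\big([t_{\min},t_{\max}],C(\Omega)^2\big)
\]
with the supremum norm, and let $\mu$ be the law in $\CC$ of $\I\vartheta$ for $\vartheta\sim\NN_{\theta_0}$. The existence of these objects is part of what we prove. On a normed space $X$, the Wasserstein distance $\WW_{1,X}(\mu_1,\mu_2)$ is the supremum of $|\int\Psi\,d(\mu_1-\mu_2)|$ over all $1$-Lipschitz $\Psi:X\to\R$.

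\begin{Theor}\label{main}
Let $\theta_0,f\in\Hd$ be smooth, $\nu>0$ and $\alpha>6$. Let $\mu_N$ be the law in $\CC$, given $Z^{(N)}$, of $\sqrt N(u_\theta-u_{\tilde\theta_N})$ for $\theta\sim\Pi(\cdot|Z^{(N)})$. Then, under $\PP$ and as $N\to\infty$,
\[
\WW_{1,\CC}(\mu_N,\mu)\to0\ \text{ in probability},
\qquad
\sqrt N(u_{\tilde\theta_N}-u_{\theta_0})\to^d\mu\ \text{ in }\CC .
\]
\end{Theor}

For $\alpha>12$ this is Theorem 1.1 of \citet{KN25}. We also obtain the corresponding limit for the initial condition in the Sobolev space of order $-\sigma$ for every $\sigma>2$ (Theorem \ref{bvmtheta}). Their Theorem 2.8 has $\sigma>9$, and their Proposition 2.7 shows that $\sigma>2$ is necessary.

The original proof is the only earlier one known to us. It starts from a general posterior contraction theorem and inverts the information operator along the Sobolev scale by Fredholm theory. It then applies the abstract Bernstein--von Mises theorem of \citet{N24}. That theorem follows \citet{CN14} and \citet{CR15}: it expands posterior Laplace transforms of linear functionals, uniformly in the functional, and adds a tightness argument. The Laplace transform method is also used by \citet{GW26} for other PDE models. \citet{R26} replaces it by Stein's method, for scalar functionals in models of growing finite dimension.

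We work with the posterior density itself. The prior leaves at most about $N^{1/(\alpha+1)}$ coordinates for the data to act on. These are so few that the log-likelihood is quadratic, up to a uniformly vanishing error, on a set that carries almost all the posterior mass. The posterior is therefore close in total variation to a Gaussian measure $Q_N$. In a basis that diagonalises both the prior and the information, $Q_N$ is a product measure, and its limit follows from the finite-dimensional central limit theorem.

Two further observations keep the proof short. First, the crude localisation radius $N^{-3/8}$ suffices. At this radius a single second-moment bound gives both the contraction of the posterior and the quadratic expansion. Second, since $\theta_0$ is smooth, recentring the prior at $\theta_0$ costs only a negligible factor. So $Q_N$ has no bias term, and no regularity theory for the inverse information is needed.

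Most of the individual tools are known. Comparing densities on a local set and bounding the tails is the classical route to the parametric theorem \citep[Chapter 10]{vdV98}. It was used in growing dimension by \citet{G99}, and for nonlinear inverse problems by \citet{Lu17}. Closest to our use of it are the Laplace approximation bounds of \citet{Sp22} and \citet{KS25}, which keep the Gaussian prior in the approximating measure and depend on an effective dimension. The analysis of $Q_N$ is a conjugate computation of the kind found in \citet{KVZ11} and \citet{CN13}. The construction of the limit law from a norm equivalence and a Hilbert--Schmidt embedding appears in \citet{GW26}; see also \citet{K26} on inverting the information operator. The use of the scaling $\rho$ to confine the posterior to a Sobolev ball comes from \citet{MNP21}. The stability estimate in the norm of order $-1$ is due to \citet{KN25}, and the passage from initial conditions to trajectories follows their paper and \citet{N24}. We reprove both, and we assume no result from either paper.

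\subsection{Notation and preliminaries}\label{sec:prelim}

For $a\in\R$, let $\Hd^a$ be the Hilbert space with norm $\|u\|_a^2=\sum_j\lambda_j^a\ps{u}{e_j}^2$, where $\ps\cdot\cdot$ is the $L^2$ pairing. These norms increase with $a$, are log-convex in $a$ by H\"older's inequality, and are equivalent to the usual Sobolev norms. For fields on $\XX$ put
\[
\ps vw_\XX=\frac1T\int_0^T\ps{v(t)}{w(t)}\,dt=E[v(X_1)\cdot w(X_1)],\qquad \|v\|_\XX^2=\ps vv_\XX .
\]
Constants $c,C$, and those implicit in $\lesssim$ and $\simeq$, never depend on $N$ or on the data. The symbols $E$, $O_P$, $o_P$ refer to $\PP$ and to the law of the $g_j$.

Let $\tau=\max(T,t_{\max})$, and let $\EE^a$ be the separable Hilbert space of time-dependent fields with norm
\[
\|v\|_{\EE^a}^2=\int_0^\tau\big(\|v\|_{a+1}^2+\|v'\|_{a-1}^2\big)\,dt .
\]
Apart from basic functional analysis and probability, we use three textbook facts.

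\smallskip\noindent
\textbf{(F1)} \emph{The Lions--Magenes lemma} \citep[Chapter III, Lemma 1.2]{T79}. Every $v\in\EE^a$ lies in $C([0,\tau],\Hd^a)$, and $\|v\|_a^2$ is absolutely continuous with derivative $2\ps{v'}{Av}_{a-1}$. Bounding this function by its average plus its total variation gives
\begin{equation}\label{trace}
\sup_{t\le S}\|v(t)\|_a^2\le\Big(1+\frac1S\Big)\int_0^S\big(\|v\|_{a+1}^2+\|v'\|_{a-1}^2\big)\,dt,\qquad 0<S\le\tau .
\end{equation}
By the Sobolev embedding, $\EE^a$ thus embeds continuously in $C([0,\tau]\times\Omega)^2$ when $a>1$.

\smallskip\noindent
\textbf{(F2)} \emph{Strong solutions} \citep[Chapter 9]{Rob01}. For $\theta\in\Hd^1$, equation \eqref{NS} has a unique solution $u_\theta\in\EE^1$. Moreover $\ps{B[u,u]}{Au}=0$ for $u\in\Hd^2$, so testing \eqref{NS} with $Au_\theta$ gives
\begin{equation}\label{enstrophy}
\nu\int_0^\tau\|u_\theta\|_2^2\,dt\le\|\theta\|_1^2+\frac\tau\nu\|f\|_0^2 .
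\end{equation}

\smallskip\noindent
\textbf{(F3)} \emph{The Karhunen--Lo\`eve and Cameron--Martin theorems} \citep[Section 2.6]{GN16}. Let $\beta<\alpha-1$. For any orthonormal basis $(\psi_j)$ of $\Hd^\alpha$, the series $\rho\sum_jg_j\psi_j$ converges almost surely in $\Hd^\beta$ and has law $\Pi$. If $\theta\sim\Pi$ and $\theta_0\in\Hd^{2\alpha}$, then the law of $\theta-\theta_0$ has a $\Pi$-density proportional to $h\mapsto\exp\{-\rho^{-2}\ps{A^\alpha\theta_0}{h}\}$.

\section{Functional Bernstein--von Mises theorem}

The hypotheses of Theorem \ref{main} are in force from now on. Since $\alpha>6$, we can fix $s$ and $\beta$ with
\[
1<s\le2,\qquad 3s+2<\beta<\alpha-1 .
\]
We then put
\begin{equation}\label{exponents}
\gamma=\frac{\beta-s}{\beta+1}\in\Big(\frac23,1\Big),\qquad
\eta=\frac{3\gamma}8-\frac14>0,\qquad
n=\rho^{-2}=N^{1/(\alpha+1)}=o(N^{1/4}).
\end{equation}
The prior and the posterior are Borel measures on $\Hd^\beta$. The likelihood in \eqref{post} is bounded, so $\tilde\theta_N$ exists as a Bochner integral in $\Hd^\beta$.

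\subsection{Linearisation and the posterior density}

We use the local parameter $h=\theta-\theta_0$ and write
\[
w_h=u_{\theta_0+h}-u_{\theta_0},\qquad R_h=w_h-\I h .
\]
The following proposition contains all that we need about the PDE. It is proved in Section \ref{sec:pde}.

\begin{Prop}\label{pde}
\leavevmode
\begin{enumerate}
\item[(i)] The operator $\I$ is bounded from $\Hd^a$ to $\EE^a$ for $|a|\le3$, and from $\Hd^{-3}$ to $\CC$. On $\Hd^{-1}$ we have $\|\I h\|_\XX\simeq\|h\|_{-1}$.
\item[(ii)] For every $M>0$, uniformly over $\|h\|_s\le M$,
\[
\|w_h\|_\XX\simeq\|h\|_{-1},\quad
\|w_h\|_{\EE^s}\lesssim\|h\|_s,\quad
\|R_h\|_\XX\lesssim\|h\|_s\|h\|_{-1},\quad
\|R_h\|_{\EE^s}\lesssim\|h\|_s^2 .
\]
\item[(iii)] The map $h\mapsto R_h$ is continuous from $\Hd^s$ to $\EE^s$, and $\|R_h\|_{\EE^s}\le Ce^{C\|h\|_s^2}$ for all $h\in\Hd^s$.
\end{enumerate}
\end{Prop}

The randomness in the likelihood enters through a linear and a bilinear form on $\EE^s$:
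\[
G_N(v)=\frac1{\sqrt N}\sum_{i=1}^N\varepsilon_i\cdot v(X_i),\qquad
D_N(v,w)=\frac1{\sqrt N}\sum_{i=1}^N\big(v(X_i)\cdot w(X_i)-\ps vw_\XX\big).
\]
We bound both by a computation familiar from kernel methods; see, e.g., \citet{BM02}.

\begin{Lem}\label{emp}
There are random variables $K_N=O_P(1)$ such that, for all $v\in\EE^s$,
\[
|G_N(v)|\le K_N\|v\|_{\EE^s},\qquad |D_N(v,v)|\le K_N\|v\|_{\EE^s}^2 .
\]
\end{Lem}

\begin{proof}
Let $(v_k)$ be an orthonormal basis of $\EE^s$. Since $s>1$, point evaluations are uniformly bounded functionals on $\EE^s$. Hence $G_N$ and $D_N$ are continuous, and Parseval's identity gives $\sum_k|v_k(x)|^2\le C$ for all $x\in\XX$. By the Cauchy--Schwarz inequality, both bounds hold with
\[
K_N^2=\sum_kG_N(v_k)^2+\sum_{k,l}D_N(v_k,v_l)^2 .
\]
The summands in $G_N$ and $D_N$ are independent and centred, so
\[
EK_N^2\le E\sum_k|v_k(X_1)|^2+E\sum_{k,l}|v_k(X_1)|^2|v_l(X_1)|^2\le C+C^2 .\qedhere
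\]
\end{proof}

Let $\Pi_N$ be the posterior law of $h=\theta-\theta_0$. Under $\PP$, the log-likelihood ratio of $\theta_0+h$ to $\theta_0$ is $\sum_i\{\varepsilon_i\cdot w_h(X_i)-|w_h(X_i)|^2/2\}$. Hence (F3) gives $d\Pi_N\propto p_N\,d\Pi$, where
\begin{equation}\label{p}
\log p_N(h)=\sqrt N\,G_N(w_h)-\frac N2\|w_h\|_\XX^2-\frac{\sqrt N}2D_N(w_h,w_h)-n\ps{A^\alpha\theta_0}{h}.
\end{equation}
To define the comparison measure $Q_N$, replace $w_h$ by $\I h$ and drop the last two terms:
\begin{equation}\label{q}
\log q_N(h)=\sqrt N\,G_N(\I h)-\frac N2\|\I h\|_\XX^2,\qquad
z_N=\int q_N\,d\Pi,\qquad dQ_N=\frac{q_N}{z_N}\,d\Pi .
\end{equation}
Here $z_N<\infty$, because $G_N\circ\I$ is a continuous linear functional on $\Hd^\beta$ and $\Pi$ is Gaussian. We shall compare $\Pi_N$ with $Q_N$ on the set
\begin{equation}\label{Theta}
\Theta_N=\big\{h:\ \|h\|_\beta\le M,\ \|h\|_{-1}\le N^{-3/8}\big\},
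\end{equation}
for a constant $M$ to be chosen in Proposition \ref{compare}.

\subsection{The limit process and the Gaussian measure $Q_N$}

Let $\HH$ be the space $\Hd^{-1}$ with the inner product $\ps hk_\HH=\ps{\I h}{\I k}_\XX$. By Proposition \ref{pde}(i), its norm is equivalent to $\|\cdot\|_{-1}$. The information operator $\mathcal I=T^{-1}\I^*\I$ is characterised by $\ps{\mathcal Ih}{k}=\ps hk_\HH$. It is therefore the Riesz isomorphism from $\HH$ onto its dual $\Hd^1$.

The inclusion $\Hd^\alpha\to\HH$ is compact and injective, with dense range. Its singular value decomposition gives an orthonormal basis $(\phi_j)$ of $\HH$ and numbers $d_j>0$ such that $(d_j\phi_j)$ is an orthonormal basis of $\Hd^\alpha$. Neither depends on $N$. Computing the Hilbert--Schmidt norms of the inclusions $\Hd^\alpha\to\Hd^\beta$ and $\HH\to\Hd^{-\sigma}$ in two bases, we find
\begin{equation}\label{HS}
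\sum_jd_j^2\|\phi_j\|_\beta^2=\sum_j\lambda_j^{\beta-\alpha}<\infty,\qquad
\sum_j\|\phi_j\|_{-\sigma}^2\simeq\sum_j\lambda_j^{1-\sigma}<\infty\quad(\sigma>2).
\end{equation}
So the series
\[
\vartheta=\sum_jg_j\phi_j
\]
converges in mean square in $\Hd^{-\sigma}$ for every $\sigma>2$. For smooth $\psi\in\Hd$,
\[
E\ps\vartheta\psi^2=\sum_j\ps{\phi_j}{\mathcal I^{-1}\psi}_\HH^2=\|\mathcal I^{-1}\psi\|_\HH^2=\ps{\psi}{\mathcal I^{-1}\psi}.
\]
Thus $\vartheta$ has law $\NN_{\theta_0}$. By Proposition \ref{pde}(i), the law $\mu$ of $\I\vartheta$ is a Gaussian measure on $\CC$.

\begin{Lem}\label{gauss}
There is a constant $C_0$ such that $z_N\ge e^{-C_0n}$ for all $N$. Moreover, the following hold for every $\sigma>2$ and $M>0$.
\begin{enumerate}
\item[(i)] $Q_N$ is the law, given $Z^{(N)}$, of $(m_N+\vartheta_N)/\sqrt N$. Here $m_N$ is a function of the data, $\vartheta_N$ is centred and independent of the data, and
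\[
m_N\to^d\NN_{\theta_0}\ \text{ in }\Hd^{-\sigma},\qquad E\|\vartheta_N-\vartheta\|_{-\sigma}^2\to0 .
\]
\item[(ii)] $\int N\|h\|_{-\sigma}^2\,dQ_N=O_P(1)$ and $Q_N(\Theta_N^c)=o_P(1)$.
\end{enumerate}
\end{Lem}

\begin{proof}
By (F3), under $\Pi$ the coordinates $h_j=\ps h{\phi_j}_\HH$ are independent $N(0,d_j^2/n)$ variables, and $h=\sum_jh_j\phi_j$ in $\Hd^\beta$ almost surely. Since $\Pi$ is symmetric and $\cosh\ge1$,
\[
z_N\ge\int e^{-N\|h\|_\HH^2/2}\,d\Pi=\prod_j(1+Nd_j^2/n)^{-1/2}.
\]
By $\|h\|_\HH\lesssim\|h\|_{-1}$, the series \eqref{prior} and $\rho\le1$, the same integral is at least $\prod_j(1+CNj^{-\alpha-1})^{-1/2}$. Therefore
\begin{equation}\label{dim}
\sum_j\log(1+Nd_j^2/n)\le\int_0^\infty\log(1+CNx^{-\alpha-1})\,dx=2C_0n
\end{equation}
for a finite constant $C_0$, by the substitution $x=ny$. This proves the bound on $z_N$.

(i) Put
\[
\xi_j=G_N(\I\phi_j),\qquad \kappa_j=\frac{Nd_j^2}{n+Nd_j^2}\le\min(1,Nd_j^2/n).
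\]
The $\xi_j$ are centred, with $E\xi_j\xi_k=\ps{\phi_j}{\phi_k}_\HH=\delta_{jk}$. For $\Pi$-almost every $h$ we have $\log q_N(h)=\sum_j(\sqrt N\xi_jh_j-Nh_j^2/2)$. Split off finitely many terms of this sum, integrate out the remaining coordinates and complete the square. This shows that under $Q_N$ the variables $\sqrt Nh_j$ are independent with laws $N(\kappa_j\xi_j,\kappa_j)$. The claimed representation thus holds with
\[
m_N=\sum_j\kappa_j\xi_j\phi_j,\qquad \vartheta_N=\sum_j\sqrt{\kappa_j}\,g_j\phi_j .
\]
Both series converge in mean square in $\Hd^\beta$, by \eqref{HS} and $\kappa_j^2\le\kappa_j\le Nd_j^2/n$.

For each $j$ we have $\kappa_j\to1$ as $N\to\infty$. By \eqref{HS} and dominated convergence,
\[
E\|\vartheta_N-\vartheta\|_{-\sigma}^2=\sum_j(1-\sqrt{\kappa_j})^2\|\phi_j\|_{-\sigma}^2\to0 .
\]
For fixed $J$, the central limit theorem gives $(\kappa_j\xi_j)_{j\le J}\to^d(g_j)_{j\le J}$. The tails $j>J$ of the series $m_N$ and $\vartheta$ have mean square at most $\sum_{j>J}\|\phi_j\|_{-\sigma}^2$ in $\Hd^{-\sigma}$. This bound does not depend on $N$ and tends to $0$ as $J\to\infty$. Hence $m_N\to^d\vartheta$.

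(ii) For any Hilbert norm $\|\cdot\|$ that is continuous on $\Hd^\beta$, the representation gives
\[
E\int\|h\|^2\,dQ_N=\frac1N\sum_j(\kappa_j^2+\kappa_j)\|\phi_j\|^2\le\frac2N\sum_j\kappa_j\|\phi_j\|^2 .
\]
By \eqref{HS}, this is $O(1/N)$ for the norm $\|\cdot\|_{-\sigma}$ and $O(1/n)$ for the norm $\|\cdot\|_\beta$. For the norm $\|\cdot\|_{-1}\simeq\|\cdot\|_\HH$ it is $O(n/N)=o(N^{-3/4})$, by \eqref{dim} and $\kappa_j\le\log(1+Nd_j^2/n)$. Both claims follow from Markov's inequality.
\end{proof}

\subsection{Comparison of the posterior with $Q_N$}

The next proposition is the main step. It gives contraction and Gaussian approximation together.

\begin{Prop}\label{compare}
Fix $M\ge16\|A^\alpha\theta_0\|_0$ with $M^2\ge8(C_0+1)$. Then, for every $L>0$,
\begin{equation}\label{comp}
\sup_{h\in\Theta_N}\Big|\frac{d\Pi_N}{dQ_N}(h)-1\Big|=o_P(1),\qquad
\int_{\Theta_N^c}e^{L\|h\|_\beta^2}\,d\Pi_N=O_P(e^{-n}).
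\end{equation}
\end{Prop}

\begin{proof}
Since $s=-\gamma+(1-\gamma)\beta$, interpolation gives
\begin{equation}\label{interp}
\|h\|_s\lesssim\|h\|_{-1}^\gamma\ \text{ if }\|h\|_\beta\le M,
\qquad\text{and so}\qquad
\|h\|_s\lesssim N^{-1/4-\eta}\ \text{ on }\Theta_N .
\end{equation}
We estimate $p_N$ on three regions and then normalise.

\smallskip\noindent
\textbf{The set $\Theta_N$.} Subtracting \eqref{q} from \eqref{p},
\[
\log\frac{p_N(h)}{q_N(h)}=\sqrt N\,G_N(R_h)-\frac{\sqrt N}2D_N(w_h,w_h)-\frac N2\ps{R_h}{w_h+\I h}_\XX-n\ps{A^\alpha\theta_0}h .
\]
On $\Theta_N$, both $N\|h\|_{-1}^2$ and $n$ are at most $N^{1/4}$. So Proposition \ref{pde}, Lemma \ref{emp} and \eqref{interp} give, uniformly on $\Theta_N$,
\begin{equation}\label{local}
\Big|\log\frac{p_N(h)}{q_N(h)}\Big|\lesssim K_N\sqrt N\|h\|_s^2+\big(N\|h\|_{-1}^2+n\big)\|h\|_s\lesssim(1+K_N)N^{-\eta}=o_P(1).
\end{equation}

\smallskip\noindent
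\textbf{The set where $\|h\|_\beta\le M$ and $\|h\|_{-1}>N^{-3/8}$.} By Proposition \ref{pde}(ii), the second term of \eqref{p} is at most $-cN\|h\|_{-1}^2$. Since $\|h\|_s\le M$ and $n\le\sqrt N$, each of the other three terms is at most $C(1+K_N)\sqrt N\|h\|_s$ in absolute value. By \eqref{interp} and \eqref{exponents},
\[
\sqrt N\|h\|_s\lesssim N^{-1/2}\|h\|_{-1}^{\gamma-2}\cdot N\|h\|_{-1}^2\le N^{-\eta}\cdot N\|h\|_{-1}^2 .
\]
So the second term dominates. With probability tending to one, we have on the whole region
\begin{equation}\label{middle}
\log p_N(h)\le-\frac c2N\|h\|_{-1}^2\le-\frac c2N^{1/4}\le-(C_0+1)n .
\end{equation}

\smallskip\noindent
\textbf{The set where $\|h\|_\beta>M$.} The likelihood ratio has expectation one. Hence, by the choice of $M$,
\[
Ep_N(h)=e^{-n\ps{A^\alpha\theta_0}h}\le e^{n\|h\|_\beta^2/16}
\]
on this set. Once $n\ge16L$, Fubini's theorem and \eqref{prior} give
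\begin{align}
E\int_{\|h\|_\beta>M}e^{L\|h\|_\beta^2}p_N\,d\Pi
&\le e^{-nM^2/8}\int e^{n\|h\|_\beta^2/4}\,d\Pi\notag\\
&=e^{-nM^2/8}\prod_j\big(1-\lambda_j^{\beta-\alpha}/2\big)^{-1/2}\lesssim e^{-(C_0+1)n}.\label{far}
\end{align}

\smallskip\noindent
\textbf{Normalisation.} From \eqref{middle}, \eqref{far} and $z_N\ge e^{-C_0n}$ we get
\begin{equation}\label{outside}
\frac1{z_N}\int_{\Theta_N^c}e^{L\|h\|_\beta^2}p_N\,d\Pi=O_P(e^{-n}).
\end{equation}
Combining this with \eqref{local} and Lemma \ref{gauss}(ii),
\[
r_N:=\frac1{z_N}\int p_N\,d\Pi=\int_{\Theta_N}\frac{p_N}{q_N}\,dQ_N+O_P(e^{-n})=1+o_P(1).
\]
Now $d\Pi_N/dQ_N=p_N/(r_Nq_N)$ and $d\Pi_N/d\Pi=p_N/(r_Nz_N)$. The two claims thus follow from \eqref{local} and \eqref{outside}.
\end{proof}

\subsection{Convergence in function space and proof of Theorem \ref{main}}

Write $\bar h=\tilde\theta_N-\theta_0=\int h\,d\Pi_N$. We treat the initial condition first.

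\begin{Theor}\label{bvmtheta}
Under the hypotheses of Theorem \ref{main}, for every $\sigma>2$,
\[
\WW_{1,\Hd^{-\sigma}}\Big(\mathrm{Law}\big(\sqrt N(\theta-\tilde\theta_N)\,|\,Z^{(N)}\big),\NN_{\theta_0}\Big)=o_P(1),\qquad
\sqrt N(\tilde\theta_N-\theta_0)\to^d\NN_{\theta_0}\ \text{ in }\Hd^{-\sigma}.
\]
\end{Theor}

\begin{proof}
Let $\Delta_N=\int\sqrt N\|h\|_{-\sigma}\,d|\Pi_N-Q_N|$, and split this integral over $\Theta_N$ and $\Theta_N^c$. By \eqref{comp}, the Cauchy--Schwarz inequality and Lemma \ref{gauss}(ii),
\[
\Delta_N\le\big(o_P(1)+Q_N(\Theta_N^c)^{1/2}\big)\Big(\int N\|h\|_{-\sigma}^2\,dQ_N\Big)^{1/2}+O_P(\sqrt Ne^{-n})=o_P(1).
\]
Since $m_N=\int\sqrt Nh\,dQ_N$, we have $\|\sqrt N\bar h-m_N\|_{-\sigma}\le\Delta_N$. The second claim now follows from Lemma \ref{gauss}(i).

For the first claim, let $\Psi$ be $1$-Lipschitz on $\Hd^{-\sigma}$ and consider $\int\Psi(\sqrt Nh-\sqrt N\bar h)\,d\Pi_N$. Replacing $\sqrt N\bar h$ by $m_N$ changes this integral by at most $\Delta_N$. Replacing $\Pi_N$ by $Q_N$ then changes it by at most $\Delta_N$ again, because $|\Psi(\sqrt Nh-m_N)-\Psi(-m_N)|\le\sqrt N\|h\|_{-\sigma}$. The result is $E\Psi(\vartheta_N)$. So the Wasserstein distance is at most $2\Delta_N+E\|\vartheta_N-\vartheta\|_{-\sigma}=o_P(1)$.
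\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $\theta=\theta_0+h$ we have
\begin{equation}\label{decomp}
u_\theta-u_{\tilde\theta_N}=\I(h-\bar h)+R_h-R_{\bar h},\qquad
u_{\tilde\theta_N}-u_{\theta_0}=\I\bar h+R_{\bar h}.
\end{equation}
Recall that $\|\cdot\|_\CC\lesssim\|\cdot\|_{\EE^s}$. On $\Theta_N$ use Proposition \ref{pde}(ii) and \eqref{interp}, and on $\Theta_N^c$ use Proposition \ref{pde}(iii) and \eqref{comp}. This gives
\[
\int\big(\|R_h\|_\CC+\|h\|_s^2\big)\,d\Pi_N=O(N^{-1/2-2\eta})+O_P(e^{-n})=o_P(N^{-1/2}).
\]
By Jensen's inequality, $\|\bar h\|_s^2=o_P(N^{-1/2})$. Hence $\|R_{\bar h}\|_\CC=o_P(N^{-1/2})$, again by Proposition \ref{pde}(ii).

The map $\I:\Hd^{-3}\to\CC$ is bounded and linear, and it sends $\NN_{\theta_0}$ to $\mu$. The first identity in \eqref{decomp} therefore yields
\[
\WW_{1,\CC}(\mu_N,\mu)\lesssim
\WW_{1,\Hd^{-3}}\Big(\mathrm{Law}\big(\sqrt N(h-\bar h)\,|\,Z^{(N)}\big),\NN_{\theta_0}\Big)
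+\sqrt N\int\|R_h\|_\CC\,d\Pi_N+\sqrt N\|R_{\bar h}\|_\CC ,
\]
which is $o_P(1)$ by Theorem \ref{bvmtheta} with $\sigma=3$. The second identity gives $\sqrt N(u_{\tilde\theta_N}-u_{\theta_0})=\I(\sqrt N\bar h)+o_P(1)$ in $\CC$. This converges in law to $\mu$ by Theorem \ref{bvmtheta} and the continuous mapping theorem.
\end{proof}

\begin{Remark}
The smoothness assumptions enter only through $\theta_0\in\Hd^{2\alpha}$ and $f\in\Hd^1$. In the discussion after their theorem, \citet{KN25} mention extensions to $\theta_0\in\Hd^\alpha$ and, conjecturally, to $\alpha\ge3$. We do not prove these.
\end{Remark}

\section{Estimates for the periodic $2D$ Navier--Stokes equations}\label{sec:pde}

It remains to prove Proposition \ref{pde}. The fields $u_\theta$, $w_h$, $\I h$ and $R_h$ all solve linear equations of the same form, so one estimate covers all four.

\subsection{The bilinear form}

For $r>1$, the scalar Sobolev space $H^r(\Omega)$ is an algebra. This follows from Young's convolution inequality, since $(1+|k|)^r\lesssim(1+|k-l|)^r+(1+|l|)^r$ and $\|\hat\varphi\|_{\ell^1}\lesssim\|\varphi\|_{H^r}$. So multiplication by $\varphi\in H^r$ has norm $\lesssim\|\varphi\|_{H^r}$ on $H^r$. By duality the same is true on $H^{-r}$, and by interpolation on $H^a$ for $|a|\le r$.

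For divergence-free $u$ we have $B[u,v]=P\sum_k\partial_k(u_kv)$, and this formula also defines $B$ when one argument is a distribution. Since $P$ is a bounded Fourier multiplier,
\begin{equation}\label{B}
\|B[u,v]\|_{a-1}+\|B[v,u]\|_{a-1}\lesssim\|u\|_r\|v\|_a,\qquad r>1,\quad |a|\le r .
\end{equation}

\subsection{A linear parabolic estimate}

Put $L_bv=B[b,v]+B[v,b]$ and consider, on $[0,\tau]$,
\begin{equation}\label{linear}
v'+\nu Av+L_bv=F,\qquad v(0)=h .
\end{equation}

\begin{Lem}\label{energy}
Let $r>1$, $|a|\le r$ and $b\in L^2([0,\tau],\Hd^r)$.
\begin{enumerate}
\item[(i)] For $h\in\Hd^a$ and $F\in L^2([0,\tau],\Hd^{a-1})$, equation \eqref{linear} has exactly one solution $v\in\EE^a$. With $C=C(r,a,\nu,\tau)$,
\begin{equation}\label{apriori}
\|v\|_{\EE^a}^2\le C\exp\Big\{C\int_0^\tau\|b\|_r^2\,dt\Big\}\Big(\|h\|_a^2+\int_0^\tau\|F\|_{a-1}^2\,dt\Big).
\end{equation}
\item[(ii)] If $h\in\Hd^{-1}$, $F=0$ and $\sup_t\|b(t)\|_r\le M$, then $\|v\|_\XX\simeq\|h\|_{-1}$, with constants that depend on $b$ only through $M$.
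\end{enumerate}
\end{Lem}

Since the spaces $\EE^a$ are nested, uniqueness shows that the solutions obtained for different $a$ agree.

\begin{proof}
(i) Let $v\in\EE^a$ solve \eqref{linear}, and set
\[
y(t)=\nu\|v(t)\|_a^2+\int_0^t\big(\|v'\|_{a-1}^2+\nu^2\|v\|_{a+1}^2\big).
\]
By (F1) and \eqref{B},
\[
y'=\|v'+\nu Av\|_{a-1}^2=\|F-L_bv\|_{a-1}^2\le2\|F\|_{a-1}^2+C\|b\|_r^2\,y .
\]
Gr\"onwall's inequality gives \eqref{apriori}, and hence uniqueness.

For existence, consider the operators
\[
\Lambda_z:\EE^a\to L^2([0,\tau],\Hd^{a-1})\times\Hd^a,\qquad
\Lambda_zv=\big(v'+\nu Av+zL_bv,\ v(0)\big),\qquad 0\le z\le1 .
\]
They are bounded, by \eqref{B} and \eqref{trace}. They are bounded below uniformly in $z$, by \eqref{apriori} with $zb$ in place of $b$. The operator $\Lambda_0$ is onto: solve the scalar equation for each coefficient $\ps v{e_j}$, and sum the series using \eqref{apriori}. The method of continuity \citep[Theorem 5.2]{GT01} states that, along a segment of bounded operators between Banach spaces which are uniformly bounded below, one endpoint is onto if and only if the other is. So $\Lambda_1$ is onto.

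(ii) The equation and \eqref{B} give $\|v'\|_{-2}\le\nu\|v\|_0+CM\|v\|_{-1}\lesssim\|v\|_0$. Now apply \eqref{trace} with $S=T$ and then \eqref{apriori}, both with $a=-1$:
\[
\|h\|_{-1}^2\lesssim\int_0^T\big(\|v\|_0^2+\|v'\|_{-2}^2\big)\,dt\lesssim\|v\|_\XX^2\lesssim\|v\|_{\EE^{-1}}^2\lesssim\|h\|_{-1}^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{pde}}

\textbf{The solution $u_\theta$.} Let $1\le a\le2$ and $\theta\in\Hd^a$. The strong solution $u_\theta\in\EE^1$ solves \eqref{linear} with $b=u_\theta/2$, $F=f$ and initial value $\theta$. Lemma \ref{energy}(i) with $r=2$, together with \eqref{enstrophy}, shows that $u_\theta\in\EE^a$ and
\begin{equation}\label{ubound}
\|u_\theta\|_{\EE^a}\le Ce^{C\|\theta\|_a^2}.
\end{equation}
In particular $u_{\theta_0}\in\EE^2\subset L^2([0,\tau],\Hd^3)\cap C([0,\tau],\Hd^2)$.

\smallskip\noindent
\textbf{Part (i).} Equation \eqref{lin} is \eqref{linear} with $b=u_{\theta_0}$ and $F=0$. By Lemma \ref{energy}(i) with $r=3$, the operator $\I:\Hd^a\to\EE^a$ is well defined and bounded for $|a|\le3$. Lemma \ref{energy}(ii) with $r=2$ gives $\|\I h\|_\XX\simeq\|h\|_{-1}$.

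For the smoothing property we use the usual time weights. Let $h\in\Hd^{-3}$ and $U_k(t)=t^k(\I h)(t)$. For $k=1,2,3$, the field $U_k$ solves \eqref{linear} with $b=u_{\theta_0}$, $F=kU_{k-1}$ and initial value $0$. Lemma \ref{energy}(i) with $a=2k-3$ gives
\[
\|U_k\|_{\EE^{2k-3}}^2\lesssim\int_0^\tau\|U_{k-1}\|_{2k-4}^2\,dt\le\|U_{k-1}\|_{\EE^{2k-5}}^2 .
\]
Hence $\|\I h\|_\CC\lesssim t_{\min}^{-3}\|U_3\|_{\EE^3}\lesssim\|U_0\|_{\EE^{-3}}\lesssim\|h\|_{-3}$.

\smallskip\noindent
\textbf{Part (ii).} Let $\theta,\theta'$ range over a bounded subset of $\Hd^s$. By bilinearity, $u_\theta-u_{\theta'}$ solves \eqref{linear} with $b=(u_\theta+u_{\theta'})/2$, $F=0$ and initial value $\theta-\theta'$. By \eqref{ubound} and \eqref{trace}, $\sup_t\|b(t)\|_s$ is uniformly bounded. So Lemma \ref{energy} with $r=s$ gives
\begin{equation}\label{lip}
\|u_\theta-u_{\theta'}\|_\XX\simeq\|\theta-\theta'\|_{-1},\qquad
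\|u_\theta-u_{\theta'}\|_{\EE^a}\lesssim\|\theta-\theta'\|_a\quad\text{for }a\in\{-1,s\}.
\end{equation}
Taking $\theta=\theta_0+h$ and $\theta'=\theta_0$ proves the two claims on $w_h$.

The remainder $R_h$ solves \eqref{linear} with $b=u_{\theta_0}$, $F=-B[w_h,w_h]$ and initial value $0$. For $a\in\{-1,s\}$, the bounds \eqref{apriori}, \eqref{B}, \eqref{trace} and \eqref{lip} give
\[
\|R_h\|_{\EE^a}\lesssim\sup_{t\le\tau}\|w_h(t)\|_s\|w_h(t)\|_a\lesssim\|h\|_s\|h\|_a .
\]
Since $\|\cdot\|_\XX\lesssim\|\cdot\|_{\EE^{-1}}$, this proves the two claims on $R_h$.

\smallskip\noindent
\textbf{Part (iii).} We have $R_h=u_{\theta_0+h}-u_{\theta_0}-\I h$, and $\I:\Hd^s\to\EE^s$ is bounded. Continuity thus follows from \eqref{lip}, and the growth bound from \eqref{ubound}, both with $a=s$. \qed

\begin{thebibliography}{99}
\small

\bibitem[Bartlett and Mendelson(2002)]{BM02}
Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. \emph{J. Mach. Learn. Res.} \textbf{3}, 463--482.

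\bibitem[Castillo and Nickl(2013)]{CN13}
Castillo, I. and Nickl, R. (2013). Nonparametric Bernstein--von Mises theorems in Gaussian white noise. \emph{Ann. Statist.} \textbf{41}, 1999--2028.

\bibitem[Castillo and Nickl(2014)]{CN14}
Castillo, I. and Nickl, R. (2014). On the Bernstein--von Mises phenomenon for nonparametric Bayes procedures. \emph{Ann. Statist.} \textbf{42}, 1941--1969.

\bibitem[Castillo and Rousseau(2015)]{CR15}
Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.} \textbf{43}, 2353--2383.

\bibitem[Gaudlitz and Wang(2026)]{GW26}
Gaudlitz, S. and Wang, S. (2026). Bernstein--von Mises theorems for Bayesian probabilistic numerics. arXiv:2609.04124.

\bibitem[Ghosal(1999)]{G99}
Ghosal, S. (1999). Asymptotic normality of posterior distributions in high-dimensional linear models. \emph{Bernoulli} \textbf{5}, 315--331.

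\bibitem[Gilbarg and Trudinger(2001)]{GT01}
Gilbarg, D. and Trudinger, N. S. (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer.

\bibitem[Gin\'e and Nickl(2016)]{GN16}
Gin\'e, E. and Nickl, R. (2016). \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press.

\bibitem[Katsevich and Spokoiny(2025)]{KS25}
Katsevich, A. and Spokoiny, V. (2025). A unified theory of the high-dimensional Laplace approximation with application to Bayesian inverse problems. arXiv:2509.07952.

\bibitem[Knapik et al.(2011)]{KVZ11}
Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. \emph{Ann. Statist.} \textbf{39}, 2626--2657.

\bibitem[Konen(2026)]{K26}
Konen, D. (2026). Inverting the Fisher information operator in non-linear models. Preprint.

\bibitem[Konen and Nickl(2025)]{KN25}
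Konen, D. and Nickl, R. (2025). Data assimilation with the $2D$ Navier--Stokes equations: Optimal Gaussian asymptotics for the posterior measure. arXiv:2507.18279.

\bibitem[Lu(2017)]{Lu17}
Lu, Y. (2017). On the Bernstein--von Mises theorem for high dimensional nonlinear Bayesian inverse problems. arXiv:1706.00289.

\bibitem[Monard et al.(2021)]{MNP21}
Monard, F., Nickl, R. and Paternain, G. P. (2021). Consistent inversion of noisy non-Abelian X-ray transforms. \emph{Comm. Pure Appl. Math.} \textbf{74}, 1045--1099.

\bibitem[Nickl(2024)]{N24}
Nickl, R. (2024). Bernstein--von Mises theorems for time evolution equations. arXiv:2407.14781.

\bibitem[Nickl and Titi(2024)]{NT24}
Nickl, R. and Titi, E. S. (2024). On posterior consistency of data assimilation with Gaussian process priors: the 2D-Navier--Stokes equations. \emph{Ann. Statist.} \textbf{52}, 1825--1844.

\bibitem[Robinson(2001)]{Rob01}
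Robinson, J. C. (2001). \emph{Infinite-Dimensional Dynamical Systems}. Cambridge University Press.

\bibitem[Rosa(2026)]{R26}
Rosa, P. (2026). Semiparametric Bernstein--von Mises theorems from Stein's method. arXiv:2609.37939.

\bibitem[Spokoiny(2022)]{Sp22}
Spokoiny, V. (2022). Dimension free non-asymptotic bounds on the accuracy of high dimensional Laplace approximation. arXiv:2204.11038.

\bibitem[Stuart(2010)]{S10}
Stuart, A. M. (2010). Inverse problems: a Bayesian perspective. \emph{Acta Numer.} \textbf{19}, 451--559.

\bibitem[Temam(1979)]{T79}
Temam, R. (1979). \emph{Navier--Stokes Equations: Theory and Numerical Analysis}. North-Holland.

\bibitem[van der Vaart(1998)]{vdV98}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}
\end{document}
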